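# The Theoretical Price of Removing Maximization Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Since it was noticed that Q-learning overestimates action values, many estimators of the largest of $K$ means have been proposed to reduce the bias of the largest sample average. None can be unbiased, and it has remained open how small the bias can be made, and at what cost. With $n$ rewards in $[0,1]$ per action, we prove that the least worst-case bias of any estimator is $\Theta(\min\{1,\log K/n\})$, the square of the usual rate. An attainable bias $b$ well below $1/\sqrt n$ costs variance $\exp(\tilde\Theta(\sqrt K/(nb^2)))$. For Gaussian rewards there is a sharp threshold. Multiplying the bias of the recentred sample maximum by any constant $\beta<1$ forces variance $\exp(K^{\Omega(1)})$, and for $\beta\ge 1/\sqrt5$ the exponent of $K$ is exactly $(1-\beta\sqrt{2-\beta^2})/2$.

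Thus, with many Gaussian actions, no correction of polynomial variance has asymptotically smaller worst-case bias than subtracting a constant. Our bounds also determine how many tasks are needed to estimate the average value of the best action.

## 1 Introduction

The largest of several noisy estimates tends to exceed the largest of the quantities being estimated. This effect can derail Q-learning (Thrun and Schwartz, 1993), and it inflates the apparent value of any option selected from data (Smith and Winkler, 2006). The remedies include the double estimator (van Hasselt, 2010), additive corrections (Lee et al., 2013), weighted estimators (D'Eramo et al., 2016), maxmin ensembles (Lan et al., 2020) and, for large action spaces, action intersection (Li et al., 2026). Several have a parameter that can be tuned to cancel the bias on a given problem, but the right setting depends on the unknown means. No estimator is unbiased on all problems (Blumenthal and Cohen, 1968; van Hasselt, 2013). How close can one come?

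In this paper we answer that question for arbitrary estimators. With $K$ actions and $n$ bounded rewards per action, the standard guarantee on the bias has order $\sqrt{\log K/n}$. We show that the optimal order is $\log K/n$. We then find the variance needed between these rates. Any improvement in order over the standard rate costs a variance of roughly $\exp(\sqrt K)$, and in the Gaussian model even the leading constant cannot be improved at polynomial cost.

These are worst-case statements. They leave room for an estimator to work well when, for example, most actions are known to be clearly inferior. They show that with many actions, some knowledge of this kind is necessary.

### 1.1 Notation

There are $K\ge2$ actions. In the *bounded model*, an instance consists of $K$ distributions on $[0,1]$ with means $\mu_1,\dots,\mu_K$. We observe $n$ rewards from each, all independent, and estimate $\mu_*=\max_i\mu_i$. For an estimator $T$, let
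$$\operatorname{bias}(T)=\sup|\mathbb ET-\mu_*|,\qquad \operatorname{var}(T)=\sup\operatorname{Var}T,\qquad v(b)=\inf\{\operatorname{var}(T):\operatorname{bias}(T)\le b\},$$
where the suprema are over instances. In the *Gaussian model* we observe $X\sim\mathcal N(\theta,I_K)$ with $\theta\in\mathbb R^K$, representing sample averages in units of their standard error. The target is $\theta_*=\max_i\theta_i$, and $v_G$ is the analogue of $v$.

Estimators may be randomized. Averaging out the randomization preserves the bias and does not increase the variance, so lower bounds need only treat deterministic estimators. Logarithms are natural, $\ell=2\log(8K)$, and $c,C$ denote positive absolute constants. The notation $\tilde\Theta$ hides powers of $\log(Kn)$.

## 2 The bias of maximum estimators

In this section we find the least attainable bias when the variance is unrestricted.

### 2.1 The use of the sample maximum

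We begin with the standard benchmark.

**Lemma 1.** *In the bounded model, the largest sample average has bias at most $\sqrt{\log K/(2n)}$. In the Gaussian model, let $b_K=\sqrt{(\log K)/2}$. Then $\max_iX_i-b_K$ has bias at most $b_K$ and variance at most $1$.*

*Proof.* Jensen's inequality and the sub-Gaussian maximal inequality give $0\le\mathbb E\max_iX_i-\theta_*\le\sqrt{2\log K}=2b_K$. The same argument applies to bounded rewards, with variance proxy $1/(4n)$. The variance bound is the Gaussian Poincaré inequality. ∎

Doss and Sethuraman (1989) and Hirano and Porter (2012) showed that, in problems of this kind, driving the bias to zero drives the variance to infinity. Derumigny and Schmidt-Hieber (2023) developed quantitative bias–variance lower bounds for several nonparametric and high-dimensional models. For $K=2$, the maximum is an absolute value plus a linear term, so the polynomial approximation and moment matching methods of Lepski et al. (1999) and Cai and Low (2011) apply. Polynomial approximation also gives the rate $1/n$ for learning a population of coin biases (Tian et al., 2017). We use these methods too. To our knowledge, the dependence on $K$ was not known for either the least bias or its cost in variance.

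### 2.2 Estimating a perturbed max without bias

The max of slightly perturbed means has an expectation that can be estimated exactly. The variables $Y_i$ below appear only in the analysis.

**Lemma 2.** *Let $1\le N\le n$. There are independent variables $Y_1,\dots,Y_K\in[0,1]$, with the law of $Y_i$ determined by $\mu_i$, and uniformly bounded statistics $\psi_{i,t}$, $t\in[0,1]$, computed from action $i$ alone, such that*
$$\mathbb E\max_i|Y_i-\mu_i|\le\frac{56\log K}{N},\qquad \mathbb E\psi_{i,t}=\Pr(Y_i\le t).$$
*If $N\le n/2$, then $|\psi_{i,t}|\le(n+1)e^{N^2/n}$.*

For a converse, we need priors that have equal moments but different maxima.

**Lemma 3.** *Let $N\ge\ell$ be an integer, let $0<h\le\ell/(72N)$, and put*
$$\lambda=\tfrac14(K-1)e^{-\sqrt{18hN\ell}},\qquad\bar\lambda=\min\{1,\lambda\}.$$
*There are probability measures $\nu_0,\nu_1$ on $[-2,2]$ with the same first $N$ moments, each with mass at least $1/2$ at zero, with the following property. Let $M(p)=\mathbb E\max\{0,x_1,\dots,x_{K-1}\}$, where the $x_i$ are independent with law $(1-p)\nu_0+p\nu_1$. Then*
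$$0\le M(p)\le2h\ \text{ on }[0,1],\qquad M(\bar\lambda/\lambda)-M(0)\ge\bar\lambda h/2.$$

Both lemmas are proved in Appendix A. Together they determine the least bias.

**Theorem 1.** *In the bounded model, for all $K\ge2$ and $n\ge1$,*
$$c\min\Big\{1,\frac{\log K}n\Big\}\le\inf_T\operatorname{bias}(T)\le\min\Big\{\frac12,\frac{56\log K}n\Big\}.$$

*Proof.* The constant $1/2$ has bias $1/2$. Next take $N=n$ in Lemma 2 and let
$$T=1-\int_0^1\prod_{i=1}^K\psi_{i,t}\,dt.\tag{1}$$
Then $\mathbb ET=\mathbb E\max_iY_i$, which is within $56\log K/n$ of $\mu_*$.

For the lower bound, take $N=\max\{n,\lceil\ell\rceil\}$ and $h=\ell/(72N)$ in Lemma 3. Then $\lambda=(K-1)/(32K)\in[1/64,1)$, so $M(1)-M(0)\ge h/128$. Use Bernoulli rewards with $\mu_K=1/2$ and $\mu_i=1/2+x_i/4$ for $i<K$. The probability of any reward sequence from action $i$ is a polynomial of degree $n$ in $x_i$, so the data have the same law under $\nu_0$ and $\nu_1$. The two expectations of $\mu_*$ differ by at least $h/512$. Hence $\operatorname{bias}(T)\ge h/1024$. ∎

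## 3 A family of estimators of the max

### 3.1 Subpool estimators

The estimator (1) multiplies $K$ noisy factors, so its variance can be exponential in $K$. We shorten the products by replacing the max with a signed combination of maxes over small subsets, or *subpools*. Matoba et al. (2022) studied such combinations, with one coefficient per subpool size, and reduced their error to its values on zero–one vectors. We make this reduction at each threshold $t$. Our coefficients come from the Chebyshev approximation of OR (Linial and Nisan, 1990; Nisan and Szegedy, 1994).

**Lemma 4.** *Let $R\ge2$, $0<\delta<1$ and $D=\lceil\sqrt R\log(2/\delta)\rceil$. There are coefficients $c_r$ and a polynomial $P$ satisfying*
$$P(0)=1,\qquad|P(j)|\le\delta\ \ (1\le j\le R),\qquad|P(j)|\le e^{3Dj/R}\ \ (j>R),$$
*with the following property. Let $Y_1,\dots,Y_K$ be independent and let $J_t=\#\{i:Y_i>t\}$. Let $\psi_{1,t},\dots,\psi_{K,t}$ be independent, bounded by $B\ge1$, and satisfy $\mathbb E\psi_{i,t}=\Pr(Y_i\le t)$. Then*
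$$U_t=\sum_{|S|\le D}c_{|S|}\prod_{i\in S}\psi_{i,t}$$
*satisfies $\mathbb EU_t=\mathbb EP(J_t)$ and $|U_t|\le(16K^2B)^D$.*

*Proof.* With $\mathsf T_D$ the Chebyshev polynomial, let
$$P(j)=\mathsf T_D\Big(\frac{R+1-2j}{R-1}\Big)\Big/\mathsf T_D\Big(\frac{R+1}{R-1}\Big).$$
The denominator is at least $\frac12e^{2D/\sqrt R}\ge1/\delta$. The numerator has absolute value at most $1$ on $[1,R]$, and at most $(8j/R)^D\le e^{3Dj/R}$ for $j>R$. In particular, $|P|\le(4K)^D$ on $\{0,\dots,K\}$.

On that set, Newton's formula gives $P(j)=\sum_{r\le\min(D,K)}c_r\binom{K-j}r$. Each $c_r$ is an $r$th finite difference, so $|c_r|\le2^r(4K)^D$. Since $\binom{K-J_t}r$ counts the subpools of size $r$ whose max is at most $t$, we get $\mathbb EU_t=\mathbb EP(J_t)$. Finally, $|U_t|\le(4K)^D\sum_{r\le D}(2KB)^r\le(16K^2B)^D$. ∎

### 3.2 A family of variance bounds

With $R=K$, subpools of size about $\sqrt K$ suffice. The next theorem shows that no estimator does substantially better.

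**Theorem 2.** *In the bounded model:*

*(i) If $C\log K/n\le b\le c/\sqrt{n\log^3K}$, then*
$$\frac{c}{\log^2K}\cdot\frac{\sqrt K}{nb^2}\ \le\ \log\frac{v(b)}{b^2}\ \le\ C\log^3(Kn)\cdot\frac{\sqrt K}{nb^2}.$$

*(ii) For every $\eta>0$ there are $\beta>0$ and $K_0$ such that, whenever $K\ge K_0$ and $n\ge\log K$,*
$$v\big(\beta\sqrt{\log K/n}\big)\ge\exp(K^{1/2-\eta})/n.$$

*Proof sketch.* The upper bound combines Lemmas 2 and 4. For the lower bounds, draw the means from the mixture in Lemma 3. The expectation of an estimator is then a polynomial in $p$, and moment matching makes its coefficients decay like $e^{-jN/2}$. If the bias is small, this polynomial stays bounded on $[0,1]$ and rises steeply near zero. By Markov's inequality for polynomials, terms of degree about $\sqrt\lambda$ or more must contribute, which requires an enormous second moment. The full proof is in Appendix A.3.

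## 4 The cost of a constant factor

Theorem 2 concerns biases far below the benchmark of Lemma 1. In the Gaussian model we can locate exactly where the variance begins to explode. For $0<\beta<1$, define
$$\Gamma_K(\beta)=\frac{\log\log v_G(\beta b_K)}{\log K},\qquad\gamma(\beta)=\frac{1-\beta\sqrt{2-\beta^2}}2>0.$$
Thus the least variance at bias $\beta b_K$ is $\exp(K^{\Gamma_K(\beta)})$.

**Theorem 3.** *Fix $\beta$ and let $K\to\infty$. If $1/\sqrt5\le\beta<1$, then $\Gamma_K(\beta)\to\gamma(\beta)$. If $0<\beta<1/\sqrt5$, then*
$$\max\Big\{\frac{1-2\beta^2}3,\ \frac12-C\sqrt\beta\Big\}\le\liminf\Gamma_K(\beta)\le\limsup\Gamma_K(\beta)\le\gamma(\beta).$$

A bias of $b_K$ is therefore available with variance $1$, while half that bias costs $\exp(K^{0.169\ldots+o(1)})$. Both bounds on the exponent tend to $1/2$ as $\beta\to0$.

The estimator first counts the observations above a high threshold, as in sparse signal detection (Donoho and Jin, 2004). This screens out instances with more than about $K^{2\gamma}$ large means, after which subpools of size about $K^\gamma$ suffice. The lower bound continues the mixing weight of a two-point prior into the complex plane. The closest earlier arguments of this type concern population recovery from noisy bits (Polyanskiy et al., 2017; De et al., 2020). The proof is in Appendix A.4.

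## 5 Analysis

We now consider two settings in which estimates are averaged, so that bias matters separately from mean squared error.

### 5.1 Targets in Q-learning

Suppose that a state leads to a choice among $K$ terminal actions, and its value is learned by averaging independent targets, each formed from $n$ rewards per action. The limiting error is the bias of the target. Our lower bounds cover every rule for forming it, including any use of sample splitting, weighting or ensembles.

For Gaussian rewards, Theorem 3 shows that a target with variance polynomial in $K$ has worst-case bias at least $(1-o(1))b_K$. Subtracting a constant from the sample maximum is thus asymptotically optimal among such targets. The exponent $\gamma(\beta)$ is small near $\beta=1$, so useful gains remain possible at moderate $K$.

### 5.2 Oracle values

Suppose instead that $m$ bounded instances, or *tasks*, are drawn independently from an unknown distribution $\Pi$. We want the oracle value $\Phi(\Pi)=\mathbb E_\Pi\,\mu_*$. For example, we might run each of $K$ models $n$ times on each of $m$ prompts, and ask how well a perfect router would do.

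Let $m(\varepsilon)$ be the least number of tasks for which some procedure has root mean squared error at most $\varepsilon$ for every $\Pi$. The procedure may combine the tasks in any way. The duality argument of Polyanskiy and Wu (2019), given in Appendix A.5, reduces this problem to ours.

**Theorem 4.** *For $0<\varepsilon\le1$,*
$$\frac{v(2\varepsilon)}{16\varepsilon^2}\le m(\varepsilon)\le\Big\lceil\frac{2v(\varepsilon/2)+4}{\varepsilon^2}\Big\rceil.$$
*Consequently, no number of tasks gives error below $c\min\{1,\log K/n\}$. For $C\log K/n\le\varepsilon\le c/\sqrt{n\log^3K}$, we have $m(\varepsilon)=\exp(\tilde\Theta(\sqrt K/(n\varepsilon^2)))$.*

## 6 Conclusion

We asked how much maximization bias can be removed, and at what price. The irreducible bias has order $\min\{1,\log K/n\}$. Between that level and the usual rate, the variance is exponential in about $\sqrt K/(nb^2)$, and for Gaussian rewards the explosion begins at the first constant-factor improvement. Two gaps remain: the logarithmic factors in Theorem 2, and the exact Gaussian exponent for $\beta<1/\sqrt5$.

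## A Proofs

We use two classical inequalities (DeVore and Lorentz, 1993).

- *Bernstein:* a polynomial of degree at most $N$ that is bounded by $1$ on $[-1,1]$ is bounded by $(a_1+a_2)^N$ on and inside the ellipse with foci $\pm1$ and semi-axes $a_1,a_2$. In particular, it is bounded by $(\rho+\sqrt{1+\rho^2})^N\le e^{N\rho}$ on $|z|\le\rho$.
- *Markov:* a polynomial of degree at most $D$ that is bounded by $1$ on $[0,1]$ has derivative bounded by $2D^2$ there.

### A.1 Proof of Lemma 2

Let $s=\lceil\log K\rceil+1\le4\log K$ and $L=\lfloor N/s\rfloor+1$. Let $\xi_1,\dots,\xi_K$ be independent on $[-\pi,\pi]$, with density proportional to the generalized Jackson kernel
$$\Big(\frac{\sin(Lu/2)}{L\sin(u/2)}\Big)^{2s}.$$
This is an even trigonometric polynomial of degree $s(L-1)\le N$. The ratio in parentheses is at least $2/\pi$ for $|u|\le\pi/L$, and its absolute value is at most $\pi/(L|u|)$. Hence
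$$\Pr(|\xi_i|>w)\le\frac{2\int_w^\infty(\pi/(Lu))^{2s}\,du}{(2\pi/L)(2/\pi)^{2s}}\le\Big(\frac5{Lw}\Big)^{2s-1}.\tag{2}$$
Integrating a union bound from $w_0=5e/L$ gives
$$\mathbb E\max_i|\xi_i|\le w_0+Kw_0e^{1-2s}\le2w_0\le112\log K/N.$$

Write $\mu_i=(1+\cos\phi_i)/2$ and set $Y_i=(1+\cos(\phi_i+\xi_i))/2$. Then $|Y_i-\mu_i|\le|\xi_i|/2$, which proves the first claim.

As a function of $\phi_i$, the probability $\Pr(Y_i\le t)$ is the convolution of an even function with the kernel. It therefore equals $Q_t(\mu_i)$ for a polynomial $Q_t$ of degree at most $N$, bounded by $1$ on $[0,1]$. Expand
$$Q_t(\mu)=\sum_{k=0}^nq_{t,k}\binom nk\mu^k(1-\mu)^{n-k}.$$
Replace each reward $x$ by an independent Bernoulli$(x)$ bit. The number $k_i$ of ones for action $i$ is Binomial$(n,\mu_i)$, so $\psi_{i,t}=q_{t,k_i}$ has the required mean. It is bounded uniformly in $t$, because all norms on a finite-dimensional space are equivalent.

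Now suppose $N\le n/2$. The coefficients $q_{t,0}$ and $q_{t,n}$ are values of $Q_t$, so take $0<k<n$. Put $p=k/n$, $\zeta=1-p+pe^{\mathrm i\phi}$ and $\sigma=\sqrt{1-|\zeta|^2}$. For $\zeta\ne0$,
$$\sum_jq_{t,j}\binom njp^j(1-p)^{n-j}e^{\mathrm ij\phi}=\zeta^nQ_t(w),\qquad w=pe^{\mathrm i\phi}/\zeta.$$
Since $|w|+|1-w|=1/|\zeta|$, Bernstein's inequality bounds the right side by
$$|\zeta|^{n-N}(1+\sigma)^N\le e^{N\sigma-n\sigma^2/4}\le e^{N^2/n}.$$
Extract the $k$th Fourier coefficient and use $\binom nkp^k(1-p)^{n-k}\ge1/(n+1)$. ∎

### A.2 Proof of Lemma 3

All of our lower bounds use the following standard estimate.

**Lemma 5.** *Let $f$ be a polynomial with $|f|\le m$ on $[0,\rho]$ and $|f|\le me^\Lambda$ on $|z|\le\rho$, where $\Lambda\ge0$. Then $|f(z)|\le m\exp(\frac32\Lambda\sqrt{|z|/\rho})$ for $|z|\le\rho$.*

*Proof.* On the upper half of the unit disc, the function
$$\omega(w)=\frac2\pi\arg\frac{1+w}{1-w}=\frac2\pi\arctan\frac{2\operatorname{Im}w}{1-|w|^2}$$
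is bounded and harmonic, with boundary values $0$ on the diameter and $1$ on the semicircle. The maximum principle gives $\log|f(\rho w^2)|\le\log m+\Lambda\omega(w)$. Finally, $\omega(w)\le\frac4\pi\arctan|w|\le\frac32|w|$. ∎

*An extrapolation inequality.* Put $A=e^{\sqrt{18hN\ell}}$, so that $1\le A\le e^{\ell/2}$. For a nonzero real polynomial $r$ of degree at most $N$, let
$$m=\max\Big\{\max_{[-1,0]}|r|,\ e^{-\ell}\max_{[-1,1]}|r|\Big\}.$$
By Bernstein's inequality, $|r|\le me^{2\ell}$ on the disc of radius $\rho=\ell/N\le1$. Applying Lemma 5 to $r(-z)$ gives $|r|\le Am$ on $[0,2h]$. Since $e^{-\ell}Am<m$, that interval does not determine the value of $m$. Thus
$$|r(2h)|\le A\max\Big\{\max_{[-1,0]}|r|,\ e^{-\ell}\max_{[2h,1]}|r|\Big\}.$$

*The priors.* Apply the Hahn–Banach and Riesz theorems to this inequality, and translate by $-h$. We obtain a signed measure $\kappa$ on $[-1-h,-h]\cup[h,1-h]$ with $r(h)=\int r\,d\kappa$ for every $r$ of degree at most $N$. Its total variation is at most $A$, and its variation on the positive axis is at most $Ae^{-\ell}\le1/(8K)$.

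Let $d\tau=(h/x)\,d\kappa$, with Jordan decomposition $\tau^+-\tau^-$. Then $\|\tau\|\le A$ and $\int x_+\,d|\tau|\le h/(8K)$. For any $q$ of degree at most $N$, taking $r(x)=h(q(x)-q(0))/x$ gives
$$q(h)-q(0)=\int(q-q(0))\,d\tau.\tag{3}$$
Set $w=1/(4A)$, so that $\lambda=(K-1)w$. The measures $w\tau^+$ and $w(\delta_h+\tau^-)$ each have mass at most $1/2$. Add atoms at zero to make them probability measures $\nu_0$ and $\nu_1$, respectively. By (3), their first $N$ moments agree.

*The maxima.* Under every mixture, the draws from $\tau^\pm$ contribute at most $(K-1)wh/(8K)\le wh/8$ to $\mathbb E\sum_i(x_i)_+$. All other draws are $0$ or $h$. Hence $M(p)\le2h$ and $M(0)\le wh/8\le\bar\lambda h/8$. At $p=\bar\lambda/\lambda$,
$$M(p)\ge h\big(1-(1-pw)^{K-1}\big)\ge h(1-e^{-\bar\lambda})\ge5\bar\lambda h/8.\qquad∎$$

### A.3 Proof of Theorem 2

*Upper bound.* Use Lemma 2 with $N=\lceil112\log K/b\rceil$, which is at most $n/2$ when $C$ is large. Use Lemma 4 with $R=K$ and $\delta=b/2$, and set $T=1-\int_0^1U_t\,dt$. Since $|P(J_t)-\mathbf 1\{J_t=0\}|\le\delta$,
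$$|\mathbb ET-\mu_*|\le\delta+\mathbb E\max_i|Y_i-\mu_i|\le b.$$
Moreover, $|T|\le1+(16K^2(n+1)e^{N^2/n})^D$ with $D=\lceil\sqrt K\log(4/b)\rceil$. The stated bound follows because $1/b\le n$ and $nb^2\le1$.

*Lower bounds.* We treat both models together. In the bounded model, take Bernoulli rewards with $\mu_i=1/2+\theta_i/(2\sqrt n)$, and replace $T$ by the estimator $2\sqrt n(T-1/2)$ of $\theta_*$. This multiplies the bias by $2\sqrt n$ and the variance by $4n$.

**Lemma 6.** *Let $N,h,\lambda$ be as in Lemma 3 and put $H=h\sqrt N/10$. In the Bernoulli case, assume $N\le25n$. If an estimator of $\theta_*$ has bias at most $\tilde b\le\bar\lambda H/16$ and variance at most $\tilde v$, then*
$$\tilde v+N\ge\tilde b^2\exp\big(N\lceil\sqrt\lambda/3\rceil\big).$$

*Proof.* Set $\theta_K=0$ and $\theta_i=x_i\sqrt N/10$ for $i<K$, with $x_i$ as in Lemma 3. Then $|\theta_i|\le\sqrt N/5$, so the Bernoulli means are valid. Let $P_0,P_1$ be the laws of one action's data under $\nu_0,\nu_1$.

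The likelihood ratio of parameter $\theta$ to parameter $0$ is $\sum_j\theta^jg_j$, where the $g_j$ are orthogonal with $\mathbb Eg_j^2\le1/j!$ under parameter $0$. In the Gaussian case, $g_j$ is the Hermite polynomial $\mathrm{He}_j/j!$. In the Bernoulli case, it is $n^{-j/2}$ times the $j$th elementary symmetric polynomial $e_j$ of the rewards, coded as $\pm1$.

The two priors on $\theta$ have equal moments up to order $N$, and their $j$th moments differ by at most $(N/25)^{j/2}$. Since $\nu_0$ has mass at least $1/2$ at zero,
$$\chi^2:=\chi^2(P_1\|P_0)\le2\sum_{j>N}\frac{(N/25)^j}{j!}\le2\sum_{j>N}9^{-j}=\frac{9^{-N}}4.$$
As $K\le e^N$, this gives $K\chi^2\le e^{-N}/4$.

Let $F(p)=\sum_jF_jp^j$ be the expectation of the estimator $T$ at mixing weight $p$, and let $S^2$ be its second moment at $p=0$. Then $S^2\le\tilde v+(\sqrt N/5+\tilde b)^2\le\tilde v+N$. Let $\Delta_i$ be $dP_1/dP_0-1$ evaluated on the data of action $i$. At $p=0$, the $\Delta_i$ are independent with mean zero and variance $\chi^2$, and $F_j=\mathbb E[T\,e_j(\Delta_1,\dots,\Delta_{K-1})]$. By Cauchy–Schwarz,
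$$|F_j|\le S(K\chi^2)^{j/2}\le S\,2^{-j}e^{-jN/2}.$$

Let $G$ be the truncation of $F$ to degree $D=\lceil\sqrt\lambda/3\rceil-1$. Then $|F-G|\le Se^{-(D+1)N/2}$ on $[0,1]$. Suppose that this bound is at most $\tilde b$. Then $G$ is within $2\tilde b\le\bar\lambda H/8$ of $(H/h)M$, so Lemma 3 gives
$$|G-H|\le9H/8\ \text{ on }[0,1],\qquad G(\bar\lambda/\lambda)-G(0)\ge\bar\lambda H/4.$$
Hence $G'\ge\lambda H/4$ somewhere. Markov's inequality gives $|G'|\le9D^2H/4<\lambda H/4$, a contradiction. Therefore $S>\tilde b\,e^{(D+1)N/2}$. ∎

For part (i), put $\tilde b=2\sqrt n\,b$ and $c_0=1/32000$, and choose
$$N=\big\lfloor(c_0/(\ell\tilde b))^2\big\rfloor,\qquad h=1/(18N\ell).$$
The lower limit on $b$ gives $N\le n$. If $c$ is small, the upper limit makes $N$ exceed both $\ell$ and any prescribed constant. Here $\lambda=(K-1)/(4e)\ge K/22$, so $\bar\lambda\ge1/11$. Also $H=1/(180\ell\sqrt N)$, so $\tilde b\le\bar\lambda H/16$. Since $N/\tilde b^2\le2N^4/c_0^2\le e^N/2$, Lemma 6 yields
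$$v(b)/b^2\ge\tfrac12\exp\big(N\lceil\sqrt\lambda/3\rceil\big).$$
This proves (i).

For part (ii), let $\tilde b=\beta'\sqrt{\log K}$ with $0<\beta'\le10^{-5}$ fixed. Choose $N=\lceil\ell\rceil$, which is at most $25n$ when $n\ge\log K$, and $h=160\tilde b/\sqrt N$. Then $h\le160\beta'\le\ell/(72N)$ and $H=16\tilde b$. For large $K$ we have $N\le3\log K$, so $\lambda\ge K^{1-161\sqrt{\beta'}}/8\ge1$. In either model, Lemma 6 now gives
$$\tilde v\ge\exp\big(K^{1/2-81\sqrt{\beta'}}\big)\quad\text{for all large }K.\tag{4}$$
Taking $\beta'=2\beta$ small enough proves (ii). ∎

### A.4 Proof of Theorem 3

Throughout, $K$ is sufficiently large in terms of the fixed parameters.

**Lower bound.** The bound $1/2-C\sqrt\beta$ follows from (4) for small $\beta$. For the remaining $\beta$ it is negative once $C$ is large, and so follows from the next argument.

Fix $\alpha\in(\beta,1)$, $u\in(0,1]$ and $g$ with
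$$0<g<\frac{u-\alpha^2u(1+u)}{1+2u}.\tag{5}$$
Put $a=\alpha\sqrt{2\log K}$ and $\rho=K^{2g-1}\le1/2$. Let $T$ have bias at most $b=\beta b_K=\beta a/(2\alpha)$ and variance at most $v$. Write $\varphi_\theta$ for the $\mathcal N(\theta,1)$ density. For complex $z$, define
$$f_z=(1-z)\varphi_0+z\varphi_a,\qquad F(z)=\int T\,f_z^{\otimes K}.$$
The polynomial $F$ is bounded by $2a$ on $[0,1]$. At $p_1=(\log K)/K$, some mean equals $a$ with probability at least $1-1/K$, so
$$F(p_1)-F(0)\ge a(1-\beta/\alpha-1/K).\tag{6}$$

Let $r=\varphi_a/\varphi_0$. Since $1-\rho+\rho r\ge\max\{1/2,\rho r\}$,
$$\frac{\rho^2(r-1)^2}{1-\rho+\rho r}\le2\rho^2+2(\rho r)^{1+u}.$$
Also $\int r^{1+u}\varphi_0=K^{\alpha^2u(1+u)}$. Thus, for $|z|\le\rho$,
$$\int\frac{|f_z|^2}{f_\rho}=1+|z-\rho|^2\int\frac{(\varphi_a-\varphi_0)^2}{f_\rho}\le1+16\rho^{1+u}K^{\alpha^2u(1+u)}.$$
The second moment of $T$ under $f_\rho^{\otimes K}$ is at most $v+4a^2$. Cauchy–Schwarz therefore gives $|F|\le2ae^\Lambda$ on this disc, where
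$$\Lambda=\tfrac12\log\Big(1+\frac v{4a^2}\Big)+8K^{2g(1+u)-u+\alpha^2u(1+u)}.$$

Suppose $\Lambda\le K^g/\log K$. Lemma 5 then gives $|F|\le2ae^{3/2}\le9a$ on $|z|\le(\log^2K)/K$. By the Schwarz lemma, $|F(p_1)-F(0)|\le18a/\log K$, contradicting (6). Hence $\Lambda>K^g/\log K$. By (5), the second term of $\Lambda$ is $o(K^g/\log K)$, so $\log v\ge K^{g-o(1)}$.

Letting $\alpha\downarrow\beta$ and writing $w=1+2u$, we obtain
$$\liminf\Gamma_K(\beta)\ge\max_{1\le w\le3}\Big(\frac12-\frac{2-\beta^2}{4w}-\frac{\beta^2w}4\Big).$$
If $\beta\ge1/\sqrt5$, the maximum is $\gamma(\beta)$, attained at $w=\sqrt{2-\beta^2}/\beta$. Otherwise it is $(1-2\beta^2)/3$, attained at $w=3$.

**Upper bound.** Fix $\alpha\in(0,\beta)$ and $g>\gamma:=\gamma(\alpha)$. Put
$$\sigma=\sqrt{2\log K},\qquad a=\alpha\sigma,\qquad x=\tfrac12\big(\sqrt{2-\alpha^2}-\alpha\big),\qquad y=x+\alpha.$$
Then $x^2=\gamma$ and $y^2=1-\gamma$.

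*Splitting the data.* Consider three independent Gaussian vectors $X',X'',X'''$ with mean $\theta$ and independent coordinates of variances $(1-2/\log K)^{-1}$, $\log K$ and $\log K$. Their precision-weighted average is sufficient and has the law of $X$. We can therefore generate them from $X$ without knowing $\theta$.

*The subpool statistic.* Let the $\xi_i$ be independent on $\mathbb R$, with density proportional to $(\sin(20u)/(20u))^{2s}$ and $s=\lceil\log K\rceil+1$. The proof of (2) applies with $L=40$ and gives $\Pr(|\xi_i|>1)\le K^{-4}$. Let $Y_i=\theta_i+\xi_i$.

The distribution function $Q$ of $\xi_i$ is entire of exponential type $\Omega=40s$ and is bounded by $1$ on $\mathbb R$. By the Phragmén–Lindelöf theorem, $|Q(z)|\le e^{\Omega|\operatorname{Im}z|}$. Following Stefanski (1989), set
$$\psi_{i,t}=\mathbb E_Z\,Q\big(t-X_i''+\mathrm i\sqrt{\log K}\,Z\big),\qquad Z\sim\mathcal N(0,1).$$
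This is real and bounded by $2e^{\Omega^2(\log K)/2}$. The argument of $Q$ has a rotation-invariant law about $t-\theta_i$, so the mean value property gives $\mathbb E\psi_{i,t}=Q(t-\theta_i)=\Pr(Y_i\le t)$.

Form $U_t$ by Lemma 4 with $R=\lceil K^{2g}\log^4K\rceil$ and $\delta=1/K$. Then
$$|U_t|\le\exp(K^{g+o(1)}),\qquad\kappa:=3D/R\le K^{-g}/16.$$

*The screen.* Let $G_t$ be the indicator that at most $K^g$ coordinates of $X'$ exceed $t+y\sigma$. If $t\ge\theta_*$, the expected number of such coordinates is at most $e^2K^{1-y^2}$, so
$$\mathbb EG_t\ge1-e^2K^{\gamma-g}.\tag{7}$$
Let $j_t=\#\{i:\theta_i>t+a-1\}$. For each of these $i$, the coordinate $X_i'$ exceeds $t+y\sigma$ with probability at least $\Pr(Z>x\sigma+1)=K^{-\gamma-o(1)}\ge K^{-g}$. A Chernoff bound gives
$$\mathbb EG_t\le\exp(-j_tK^{-g}/8)\quad\text{if }j_t\ge R/2.\tag{8}$$

*Their product.* Write $J=J_{t+a}$ and $I=\#\{i:\xi_i>1\}$. Then $J\le j_t+I$ and $\mathbb Ee^I\le1+4K^{-3}$. By Lemma 4,
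$$|P(J)-\mathbf 1\{J=0\}|\le1/K+e^{\kappa J}\mathbf 1\{J>R\}.$$
If $j_t<R/2$, then $J>R$ implies $I\ge1$ and $J\le2I$. The last term then has expectation at most $2(\mathbb Ee^I-1)\le8K^{-3}$. If $j_t\ge R/2$, its expectation is at most $2e^{\kappa j_t}$, and by (8) the product of this with $\mathbb EG_t$ is at most $2\exp(-RK^{-g}/32)$. Since $G_t$ and $U_{t+a}$ are independent, we have uniformly in $t$ and $\theta$ that
$$\mathbb E[G_tU_{t+a}]=f(t)+O(1/K),\qquad f(t)=\mathbb EG_t\cdot\Pr\big(\max_iY_i\le t+a\big)\in[0,1].$$
By (7) and the tail bound on $\xi_i$, we have $f(t)\ge1-e^2K^{\gamma-g}-K^{-3}$ for $t\ge\theta_*$. Also $f(t)\le K^{-4}$ for $t<\theta_*-a-1$.

*The estimator.* Let $V=\max_iX_i'''$ and $W=\log^2K$, and define
$$T=V+W+\frac a2-\int_{V-W}^{V+W}G_tU_{t+a}\,dt.$$
The integrand is independent of $V$. When $|V-\theta_*|\le W/2$, the interval of integration contains $[\theta_*-a-1,\theta_*]$, and the bounds on $f$ give
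$$-\frac a2-1-o(1)\le\mathbb E[T\mid V]-\theta_*\le\frac a2+o(1).$$
The complementary event has probability at most $2Ke^{-(\log^3K)/8}$. On it, $|\mathbb E[T\mid V]-\theta_*|\le|V-\theta_*|+4W$. Since $\mathbb E(V-\theta_*)^2=O(\log^2K)$, Cauchy–Schwarz shows that this event contributes $o(1)$.

Thus $\operatorname{bias}(T)\le\alpha b_K+2\le\beta b_K$. The bounds on $U_t$ and $V$ give $\operatorname{var}(T)\le\exp(K^{g+o(1)})$. Letting $g\downarrow\gamma(\alpha)$ and $\alpha\uparrow\beta$ completes the proof. ∎

### A.5 Proof of Theorem 4

For the upper bound, take an estimator with bias at most $\varepsilon/2$ and variance at most $v(\varepsilon/2)+1$, and average it over the tasks. Its conditional mean given the task has variance at most $1$. The mean squared error is therefore at most $\varepsilon^2/4+(v(\varepsilon/2)+2)/m$.

For the lower bound, restrict to Bernoulli tasks, so that $\Pi$ is a probability measure on $[0,1]^K$. Let $P_\Pi$ be the law of one task's data, which take finitely many values. Suppose that $m$ tasks suffice for error $\varepsilon$. If $\chi^2(P_{\Pi'}\|P_\Pi)\le1/m$, then the $m$-fold products have $\chi^2$ divergence at most $e-1$. Applying Cauchy–Schwarz to the output of the procedure gives
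$$\Phi(\Pi)-\Phi(\Pi')\le(2+\sqrt{e-1})\,\varepsilon.\tag{9}$$

For a function $T$ of one task's data, put $B_T(\Pi)=\Phi(\Pi)-\mathbb E_\Pi T$ and
$$\mathcal L(T;\Pi,\Pi')=B_T(\Pi)-B_T(\Pi')+\sqrt{\operatorname{Var}_\Pi(T)/m}.$$
This is convex and continuous in $T$. It is concave and weakly continuous in $(\Pi,\Pi')$, which ranges over a compact convex set. Its infimum over $T$ equals $\Phi(\Pi)-\Phi(\Pi')$ if $\chi^2(P_{\Pi'}\|P_\Pi)\le1/m$, and $-\infty$ otherwise. By Sion's minimax theorem and (9), some $T$ satisfies $\mathcal L(T;\Pi,\Pi')\le4\varepsilon$ for all $\Pi,\Pi'$.

Taking $\Pi=\Pi'$ bounds the variance of $T$ by $16m\varepsilon^2$. The values of $B_T$ lie in an interval of length $4\varepsilon$, so adding a constant to $T$ makes its bias at most $2\varepsilon$. Rounding rewards to bits, as in Appendix A.1, extends $T$ to all bounded instances. Hence $v(2\varepsilon)\le16m\varepsilon^2$. The remaining claims follow from Theorems 1 and 2. ∎
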